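# A Short Proof That Multi-Task Timely Truck Transportation Has an FPTAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A truck must serve $K$ tasks in a given order on a network with $n$ nodes and $m$ edges. It chooses paths and speeds so as to meet all time windows with the least fuel. Liu, Zeng, and Chen gave a Fully-Polynomial-Time Approximation Scheme (FPTAS) for this problem. We give a shorter, self-contained proof of their result, using one recurrence, one lemma, and a four-line recursion that turns a $q^3$-approximation into a $q^2$-approximation. For a feasible instance with known bounds $0<LB\le \mathrm{OPT}\le UB$, the algorithm meets every window and uses at most $(1+\epsilon)\mathrm{OPT}$ fuel, in time $O(mK^3n^2(\log\log(UB/LB)+1/\epsilon^2))$. As in the original work, arithmetic takes unit time, and so does evaluating an edge's fuel function, its inverse, or its minimizer. Separately, we show that a deterministic 3-approximation with only this access to the fuel functions needs $\Omega(\log\log(UB/LB))$ evaluations in the worst case.

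**CCS CONCEPTS:** Mathematics of computing → Paths and connectivity problems; Theory of computation → Approximation algorithms analysis.

**KEYWORDS:** Energy-efficient transportation, time windows, speed planning, approximation scheme

## 1 INTRODUCTION

Fuel makes up about a quarter of the cost of operating a truck in the US, according to the figures collected in [10]. An operator can save fuel by choosing better roads and by slowing down, but pickup and delivery windows limit both options. When one truck serves several tasks, an hour spent on one task may also be lost to the later ones.

Liu, Zeng, and Chen [10] model this situation as the problem TREK (Timely tRansportation for Energy-efficient trucKing). Their main theoretical result is an FPTAS for it [10, Thms. 3.1 and 3.2]. Their proof rounds the edge costs, solves the rounded instance exactly by two nested dynamic programs, and compares the rounded optimum with the true one. A binary search finds the rounding scale, and a final run produces the solution.

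We prove the same guarantees for a simpler algorithm. It keeps one feasible solution and repeatedly tries to beat it. If an attempt succeeds, the solution improves. If it fails, the solution was better than we knew. Both outcomes give the same new approximation ratio.

**Table 1: Scope and ingredients of earlier proofs and of this one.**

| | | RSP [9, 12] | TREK [10] | This work |
|---|---|---|---|---|
| Scope | Speed planning | ✗ | ✓ | ✓ |
| | Several tasks with time windows | ✗ | ✓ | ✓ |
| Proof | Dynamic programs | 1 | 2 | 1 |
| | Optimality for a rounded instance | needed | needed | not needed |
| | Additive error bound against OPT | needed | needed | not needed |
| | Search for bounds, then a final stage | needed | needed | not needed |

**Existing studies:** Tab. 1 sets our proof beside the closest ones.

*Restricted Shortest Path (RSP):* RSP is TREK with one task and fixed speeds. Hassin [7] gave an FPTAS using rounding and approximate tests, and Lorenz and Raz [12] simplified it. Their argument, presented compactly by Holzmüller [9], is the simplest earlier one we know that attains a running time of the required form. Recent faster algorithms [1, 2] may exceed the deadline, so they do not give the result considered here.

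*Joint path and speed planning:* Lorenz et al. [11] approximate the problem of choosing a path and dividing a delay bound among its links. Deng et al. [4] give an FPTAS for a truck with one task. Our recurrence is of the cost-indexed kind used in this line of work. We handle time windows through the familiar FIFO property that starting earlier never makes one finish later [3].

*From tests to optimization:* Our test solves a gap problem in the sense of Papadimitriou and Yannakakis [14]. Ergun, Sinha, and Zhang [5] tie the accuracy of a test to the current ratio of bounds. Young [15, Sec. 5] follows a coarse search by tests of geometrically increasing accuracy. Our recursion draws on both ideas and uses one rule for the coarse and fine regimes.

**Contributions.** All results are in the computational model of Sec. 2.1.

▷ We give a complete proof of the FPTAS theorem for TREK (Sec. 3, Appendices 6.1 and 6.2). It relies on no cited result, and it needs none of the last three ingredients in Tab. 1.

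▷ We show that deterministic algorithms cannot avoid the term $\log\log(UB/LB)$ if they access the fuel functions only by evaluation (Sec. 4.2). The FPTAS proof does not use this result.

## 2 MODEL AND PROBLEM FORMULATION

### 2.1 System Model

We use the model of [10]. The network is a directed graph $G=(V,E)$ with $n=|V|$ and $m=|E|$. Task $i\in\{1,\dots,K\}$ carries load $\rho_i$ from node $\sigma_i$ to node $\sigma_{i+1}$. Empty trips between jobs count as tasks. The truck may leave $\sigma_i$ no earlier than $T_i^{\rm out}\ge0$, and it must reach $\sigma_{i+1}$ by $T_{i+1}^{\rm in}$.

During task $i$, crossing edge $e$ in time $t\in[t_e^l,\hat t_e(\rho_i)]$ burns $c_e(t,\rho_i)>0$ fuel. Here $t_e^l>0$ is the shortest allowed travel time and $\hat t_e(\rho_i)$ is the most economical one. On this interval $c_e(\cdot,\rho_i)$ is continuous, strictly decreasing, and strictly convex. Our FPTAS does not use convexity.

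As in [10], evaluating $\hat t_e$, $c_e$, or $c_e^{-1}$ takes constant time. So does arithmetic, including floors and square roots. We can therefore compute in constant time the fastest crossing on a *fuel allowance* $x$:

$$\theta_i^e(x)\triangleq\min\{t\in[t_e^l,\hat t_e(\rho_i)]: c_e(t,\rho_i)\le x\}.\tag{1}$$

It equals $t_e^l$ if $x\ge c_e(t_e^l,\rho_i)$, equals $\infty$ if $x<c_e(\hat t_e(\rho_i),\rho_i)$, and equals $c_e^{-1}(x,\rho_i)$ otherwise. Throughout, $\min\emptyset=\infty$, logarithms are binary, and $\log\log x$ is read as $1$ when $x\le4$.

### 2.2 Problem Formulation

A solution $p$ gives each task $i$ a simple path $p_i$ from $\sigma_i$ to $\sigma_{i+1}$ and an allowed travel time $t_i^e$ for each $e\in p_i$. With $a_0=0$, TREK is

$$\min_p\quad c(p)\triangleq\sum_{i=1}^K\sum_{e\in p_i}c_e(t_i^e,\rho_i)\tag{2a}$$

$$\text{s.t.}\quad a_i\triangleq\max\{a_{i-1},T_i^{\rm out}\}+\sum_{e\in p_i}t_i^e\le T_{i+1}^{\rm in},\qquad i=1,\dots,K.\tag{2b}$$

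We write OPT for the optimal cost.

### 2.3 Challenge

TREK contains RSP and is therefore NP-hard. The theorem of [10] says that, given a feasible instance, bounds $0<LB\le\mathrm{OPT}\le UB$, and $\epsilon>0$, one can find a feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}$ in time

$$O\Big(mK^3n^3\Big(\log\log\frac{UB}{LB}+\Big(1+\frac1\epsilon\Big)^2\Big)\Big).\tag{3}$$

Three familiar shortcuts fall short of this statement:

- A geometric grid of costs, as in [6], depends on $\log(UB/LB)$ instead of $\log\log(UB/LB)$.
- A binary search at full accuracy multiplies the two terms in (3) instead of adding them.
- Trying every value of the largest edge cost is impossible, because speeds vary continuously.

## 3 AN FPTAS FOR TREK

### 3.1 One Recurrence for All Tasks

The truck is in *state* $(i,v)$ when it is at node $v$ during task $i$. It starts in $s=(1,\sigma_1)$ at time $T_1^{\rm out}$ and must reach one extra state, $d=(K+1,\sigma_{K+1})$. There are $Kn+1$ states. Put $T_{K+1}^{\rm out}=0$.

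There are two kinds of *moves*. For a move $\mu$, let $F_\mu(a,x)$ be its earliest finishing time when it starts at time $a$ with fuel allowance $x$.

- A *drive* along $e=(u,v)$ leads from $(i,u)$ to $(i,v)$. Here $F_\mu(a,x)=a+\theta_i^e(x)$.
- A *handover* leads from $(i,\sigma_{i+1})$ to $(i+1,\sigma_{i+1})$ and burns no fuel. Here $F_\mu(a,x)=\max\{a,T_{i+1}^{\rm out}\}$ if $a\le T_{i+1}^{\rm in}$, and $F_\mu(a,x)=\infty$ otherwise.

Each $F_\mu$ is non-decreasing in $a$, and $F_\mu(\infty,x)=\infty$. By (2b), a feasible solution is exactly a sequence of moves from $s$ to $d$, with travel times for its drives, that repeats no state and ends at a finite time.

We hand out fuel in portions of size $S$, at least one per move. For integers $b\ge0$, define $A(s,b)=T_1^{\rm out}$, and for $w\ne s$ define

$$A(w,b)=\min_{\substack{\mu:\,w'\to w\\ j\in\{1,\dots,b\}}}F_\mu\big(A(w',b-j),\,jS\big).\tag{4}$$

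Informally, $A(w,b)$ is a time at which the truck can reach $w$ on $b$ portions.

### 3.2 A Test Procedure

Algorithm 1 enlarges a target cost $B$ to a budget $qB$. It sizes the portions so that the surplus $(q-1)B$ pays for one spare portion on each of $Kn$ moves.

**Algorithm 1** Test$(B,q)$

1. Set $S=(q-1)B/(Kn)$ and $N=\lfloor qB/S\rfloor$.
2. For $b=0,1,\dots,N$, compute $A(w,b)$ for all states $w$.
3. If $A(d,N)=\infty$, **return** NULL.
4. Follow the minimizers in (4) from $(d,N)$ back to $s$. Give each drive the travel time (1) for its allowance $jS$. Delete any cycles and **return** the result.

**Lemma 3.1.** *Let $B>0$ and $q>1$.*

*(i) Test$(B,q)$ returns either NULL or a feasible solution of cost at most $qB$.*

*(ii) If the instance is feasible and $\mathrm{OPT}\le B$, it does not return NULL.*

*Proof.* See Appendix 6.1. □

### 3.3 Proposed FPTAS

The FPTAS is the call Refine$(\sqrt{1+\epsilon})$.

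**Algorithm 2** Refine$(q)$

1. If $q\ge UB/LB$, **return** Test$(UB,q)$.
2. Set $p=$ Refine$(q^{3/2})$.
3. Set $p'=$ Test$(c(p)/q^2,\,q)$.
4. **Return** $p$ if $p'$ is NULL, and $p'$ otherwise.

**Theorem 3.2.** *Suppose the instance is feasible and $0<LB\le\mathrm{OPT}\le UB$. For every $q>1$, Refine$(q)$ returns a feasible solution of cost at most $q^2\,\mathrm{OPT}$. In particular, Refine$(\sqrt{1+\epsilon})$ is a $(1+\epsilon)$-approximation for every $\epsilon>0$.*

*Proof.* Since $q>1$, the recursion has finite depth, and we induct on that depth. In line 1, Lem. 3.1 gives a feasible solution of cost at most $q\,UB\le q^2LB\le q^2\,\mathrm{OPT}$.

Otherwise, by induction, $p$ is feasible and $c(p)\le q^3\,\mathrm{OPT}$. If $p'$ is NULL, then Lem. 3.1(ii) gives $c(p)<q^2\,\mathrm{OPT}$. If not, Lem. 3.1(i) shows that $p'$ is feasible and $c(p')\le c(p)/q\le q^2\,\mathrm{OPT}$. □

**Theorem 3.3.** *Under the assumptions of Thm. 3.2, in the model of Sec. 2.1, Refine$(\sqrt{1+\epsilon})$ runs in time*

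$$O\Big(mK^3n^2\Big(\log\log\frac{UB}{LB}+\frac1{\epsilon^2}\Big)\Big).$$

*Proof.* See Appendix 6.2. □

This bound is within (3), so Thms. 3.2 and 3.3 give the full statement in Sec. 2.3.

If no bounds are supplied, they can be chosen as in [10]. Let $c_{\min}$ and $c_{\max}$ be the extreme values of all the fuel functions, and let $K'$ be the number of tasks with $\sigma_i\ne\sigma_{i+1}$. If $K'=0$, there is nothing to plan. Otherwise $LB=K'c_{\min}$ and $UB=K'nc_{\max}$ are valid, and the running time is polynomial in the input size and $1/\epsilon$.

## 4 COMPARISON AND A LOWER BOUND

### 4.1 Comparison with Earlier Proofs

The proofs in [9, 10, 12] draw their final accuracy from the dynamic program. They must show that it solves a rounded instance *optimally*, and then that a rounded optimum lies within an additive error of OPT. A separate search makes that error small relative to OPT. These steps occupy Lems. 7.1–7.4 and 7.6 of [10], together with its Appendix 7.2. For RSP alone, they occupy Lems. 3–6, 9, and 10 of [9]. Merging the tasks into one state graph would remove the second dynamic program of [10], but it would leave these steps in place.

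Here the final accuracy comes from the recursion, so the test only has to find *some* solution within its budget. We define no rounded instance, prove no optimality property of the table, and maintain no interval around OPT. All that remains of the rounding analysis is the standard one-line count (5). The one added step is the geometric sum in Appendix 6.2.

We do not claim a faster method. Thm. 3.3 is smaller than (3) by a factor of $n$, but a tighter count of the loops in [10] saves the same factor.

### 4.2 The Double Logarithm Is Necessary

For RSP, sorting the edge costs leads to a running time independent of $UB/LB$ [12]. One might hope for a similar device for TREK. The next theorem excludes it, by an adversary argument of the standard kind [13]. Hochbaum [8] proves related lower bounds for nonlinear allocation problems.

**Theorem 4.1.** *Suppose a deterministic algorithm knows the fuel functions only through their domains, their ranges, and evaluations of $c_e$ and $c_e^{-1}$. If it returns a feasible solution of cost at most $3\,\mathrm{OPT}$ on every feasible instance, then it makes $\Omega(\log\log(UB/LB))$ evaluations in the worst case as $UB/LB\to\infty$. This holds even for one task on a path of two edges.*

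*Proof.* See Appendix 6.3. □

## 5 CONCLUSION

The FPTAS theorem for TREK follows from two observations. One spare portion of fuel per move lets a single recurrence keep pace with an optimal solution. One run of that recurrence then improves a guarantee of $q^3$ to $q^2$, whether or not it finds a new solution. On a fixed network with fixed $K$ and $\epsilon\le2$, the resulting dependence on $UB/LB$ matches the worst-case lower bound for deterministic algorithms that access the fuel functions by evaluation.

## REFERENCES

[1] V. Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.

[2] V. Ashvinkumar, A. Bernstein, and A. Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. In *SODA*, 2025.

[3] B. C. Dean. Shortest paths in FIFO time-dependent networks: Theory and algorithms. Technical report, MIT.

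[4] L. Deng, M. H. Hajiesmaili, M. Chen, and H. Zeng. Energy-efficient timely transportation of long-haul heavy-duty trucks. In *ACM e-Energy*, 2016.

[5] F. Ergun, R. Sinha, and L. Zhang. An improved FPTAS for restricted shortest path. *Information Processing Letters*, 2002.

[6] P. Hansen. Bicriterion path problems. In *Multiple Criteria Decision Making Theory and Application*. Springer, 1980.

[7] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 1992.

[8] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research*, 1994.

[9] D. Holzmüller. Improved approximation schemes for the restricted shortest path problem. arXiv:1711.00284, 2017.

[10] Q. Liu, H. Zeng, and M. Chen. Energy-efficient timely truck transportation for geographically-dispersed tasks. In *ACM e-Energy*, 2018. All comparisons here are with this conference version.

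[11] D. H. Lorenz, A. Orda, D. Raz, and Y. Shavitt. Efficient QoS partition and routing of unicast and multicast. *IEEE/ACM Transactions on Networking*, 2006.

[12] D. H. Lorenz and D. Raz. A simple efficient approximation scheme for the restricted shortest path problem. *Operations Research Letters*, 2001.

[13] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[15] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001. arXiv:cs/0205039.

## 6 APPENDIX

### 6.1 Proof of Lem. 3.1

*Proof.* (i) Suppose $A(d,N)<\infty$. Every finite entry with $w\ne s$ comes from a finite entry with smaller $b$, so the trace in line 4 reaches $s$. Its allowances sum to at most $NS\le qB$, and by (1) no move burns more than its allowance. The times along the trace are the table entries, so it ends at a finite time.

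A cycle consists only of drives. Deleting it increases neither the fuel nor, by monotonicity of $F_\mu$, any later time. The output is therefore feasible and costs at most $qB$.

(ii) Write an optimal solution as moves $\mu_1,\dots,\mu_h$ through distinct states $s=w_0,w_1,\dots,w_h=d$, so that $h\le Kn$. Let $\mu_k$ burn fuel $x_k$ and finish at time $\alpha_k$, and put $\alpha_0=T_1^{\rm out}$. Give this move $j_k=\lfloor x_k/S\rfloor+1$ portions. Then $j_kS\ge x_k$, and

$$\sum_{k=1}^h j_k\le\frac BS+Kn=\frac{qB}S.\tag{5}$$

The sum is an integer, so it is at most $N$. Hence $b_k\triangleq N-\sum_{l>k}j_l$ is non-negative for $k=0,\dots,h$.

We claim that $A(w_k,b_k)\le\alpha_k$. This holds for $k=0$ by definition. For $k\ge1$,

$$A(w_k,b_k)\le F_{\mu_k}\big(A(w_{k-1},b_{k-1}),\,j_kS\big)\le F_{\mu_k}(\alpha_{k-1},\,j_kS)\le\alpha_k.$$

The first inequality is (4). The second uses induction and monotonicity. The third holds because the allowance $j_kS$ covers the fuel $x_k$. Taking $k=h$ gives $A(d,N)\le\alpha_h<\infty$. □

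### 6.2 Proof of Thm. 3.3

*Proof.* In Test$(B,q)$ we have $Kn\le N\le Knq/(q-1)$. Each of the $K(m+1)$ moves is examined for $O(N^2)$ pairs $(b,j)$. Setting up the table, tracing the solution, and computing its cost take $O(N^2)$ time. One level of the recursion therefore takes time $O\big(mK^3n^2\,(q/(q-1))^2\big)$.

It remains to sum $(q_k/(q_k-1))^2$ over the levels, where $q_0=\sqrt{1+\epsilon}$ and $q_{k+1}=q_k^{3/2}$.

*Levels with $q_k<2$.* If there are any, then $q_0-1=\epsilon/(q_0+1)>\epsilon/3$. Bernoulli's inequality gives $q_{k+1}-1\ge\frac32(q_k-1)$. The $k$-th term is thus at most $(36/\epsilon^2)(4/9)^k$, and these terms sum to $O(1/\epsilon^2)$.

*Levels with $q_k\ge2$.* Each term is at most $4$. On these levels $\log q_k\ge1$ grows by a factor of $3/2$ per level, and the recursion stops once it reaches $\log(UB/LB)$. There are therefore $O(\log\log(UB/LB))$ such levels. □

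### 6.3 Proof of Thm. 4.1

*Proof.* Fix a smooth function $\beta$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix $\lambda\ge4$ with $|\beta'|,|\beta''|\le\lambda/8$ everywhere. We show that $k$ evaluations do not suffice when $LB=\exp(-M)$, $UB=2\exp(M)$, and $M\ge2\lambda^{k+1}$. This implies the theorem.

*Instances.* Call a smooth function $\psi$ on $[-M,M]$ *admissible* if $\psi(\pm M)=\mp M$, $\psi'\le-\frac34$, and $|\psi''|\le\frac14$. Take two edges in series, each allowing the travel times $M+1+y$ for $y\in[-M,M]$. The first burns $\exp(\psi(y))$ and the second burns $\exp(-y)$.

Both fuel functions are strictly decreasing and strictly convex, the first because $\psi''+(\psi')^2>0$. Their domains and ranges do not depend on $\psi$, and the bounds $LB$ and $UB$ are valid. The truck may leave at time $0$ and must arrive by $2M+2$. If it uses parameter $y$ on the first edge, its least possible total cost is

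$$\exp(\psi(y))+\exp(y).\tag{6}$$

Only evaluations on the first edge carry information. Each one names a number $w$ and reveals the point $(y,\psi(y))$ whose first or second coordinate, as requested, equals $w$.

*Adversary.* We maintain an admissible $\psi$ consistent with all answers, and an interval $I=(z-\delta,z+\delta)\subseteq[-M,M]$. We require that $\psi(y)=2z-y$ on $I$ and that no revealed point has $y\in I$. Initially $\psi(y)=-y$, $z=0$, and $\delta=M$.

On a query $w$, set $\tilde\delta=\delta/\lambda$. Set $\tilde z=z+\tilde\delta$ if $w\le z$, and $\tilde z=z-\tilde\delta$ otherwise. Then put

$$\tilde\psi(y)=\psi(y)+2(\tilde z-z)\,\beta\big((y-z)/\delta\big).$$

The change is confined to $I$, where $\psi'=-1$ and $\psi''=0$. During the first $k+1$ queries we have $\delta\ge1$, so each of these derivatives changes by at most $\frac14$. Hence $\tilde\psi$ is admissible and agrees with all earlier answers.

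The interval $\tilde I=(\tilde z-\tilde\delta,\tilde z+\tilde\delta)$ excludes $w$ and lies within distance $\delta/2$ of $z$. On it, $\tilde\psi(y)=2\tilde z-y$. The injective map $\tilde\psi$ thus sends $\tilde I$ onto itself, so answering with $\tilde\psi$ reveals a point with both coordinates outside $\tilde I$. The requirements now hold for $\tilde\psi$ and $\tilde I$.

*Output.* After at most $k$ evaluations, treat the parameter $y$ that the algorithm outputs for the first edge as one more query. In the resulting instance, $y\notin I$ and $\delta\ge M/\lambda^{k+1}\ge2$. Either $y\ge z+\delta$, or $y\le z-\delta$ and then $\psi(y)\ge z+\delta$. By (6), a feasible output costs at least $\exp(z+2)$. Choosing $y=z$ costs $2\exp(z)$, so the approximation ratio is at least $\exp(2)/2>3$. □
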